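# Worst-case seasonality and the cost of elimination in non-autonomous SEIRS models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a periodic transmission rate, of given mean but arbitrary shape and period, can raise the reproduction number of an epidemic model whose other coefficients are constant. Consider an SEIRS model in which infective individuals are removed at rate $\delta$, and the latent period has mean $\tau$ and is new better than used in expectation (for instance, it is constant or has a log-concave density). We prove that the factor is at most $\delta\tau/(1-e^{-\delta\tau})$, and that this is best possible. We also classify all strongly connected compartmental structures. The factor is $1$ for chains of at most three infected compartments with only the last one infectious. It exceeds $1$ but is bounded for each longer chain, and it is unbounded over the parameters for every other structure. For a general infectivity profile we determine it to within a factor $e$. As a consequence, we obtain sharp conditions for constant vaccination and treatment to eliminate the infection under all such transmission rates, and bounds on the optimal long-run cost of elimination.

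*Keywords:* epidemic model, seasonality, reproduction number, vaccination and treatment, optimal control, cyclic inequalities.

## 1. Introduction

Targets for vaccination and treatment are usually computed from autonomous models, although transmission varies in time and often only its mean is known. It is therefore important to know when such a target is safe and, when it is not, what margin must be added.

Gaff and Schaefer [10] asked whether the compartmental structure of a model matters for its optimal control. Mateus, Rebelo, Rosa, Silva and Torres [13] introduced periodic coefficients and a general incidence in the controlled SEIRS model, in order to study the effect of seasonality on the optimal strategy. In their simulations, strong forcing left the optimal cost almost unchanged. We show that, when the aim is elimination, the two questions are linked: the structure decides whether seasonality can safely be ignored.

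Ma and Ma [12] showed that the averaged model gives the exact threshold when there is no latency, and a sufficient condition for extinction when there is one exponential latent stage. In general, averaging can err in either direction [7, 17]. For a constant latent period, the threshold depends on the amplitude of the forcing [4]; see also [14], and [1, 2] for perturbation formulas and resonance. Clairambault, Gaubert and Perthame [8] proved a general *lower* bound for the growth rate in terms of the geometric mean. A safety margin requires an *upper* bound. To our knowledge, the cases in [12] are the only epidemic models for which a sharp one was known.

Let $A$ be the supremum, over all periodic transmission rates, of the ratio between the reproduction numbers of the periodic and of the averaged model. Our main result (Theorem 4.1) concerns SEIRS models with an exponential infectious period of rate $\delta$. It states that
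$$
A\le \frac{\delta\tau}{1-e^{-\delta\tau}}
$$
whenever the latent period is new better than used in expectation and has mean $\tau$. Equality holds for a constant latent period. The hypothesis covers any number of exponential stages in series, as well as gamma and Weibull laws of shape at least one.

Our second result (Theorem 5.1) treats all strongly connected compartmental models in which one seasonal factor multiplies every transmission term. Averaging is safe for all parameter values only for the SIR, SEIR and SEEIR structures, with backward transitions allowed. Thus the structure used in [13] is one of a few exceptions.

Computing $A$ turns out to be a weighted, continuous version of Shapiro's problem on cyclic sums. For equal weights, that problem was studied by Drinfeld [9], Sadov [15] and Sheremet [16]. Their results do not cover the delayed, unequal weights that latency produces, and our proofs use different methods.

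Three restrictions should be noted. Only transmission is seasonal. The control problem is long-run elimination, rather than the finite-horizon problem of [13]. Finally, $A$ describes a worst case, which in Theorem 4.1 is approached by short bursts of transmission about one latent period apart. For a prescribed annual pattern, the upper bounds hold but need not be sharp.

Section 2 presents the model and the control problem. Section 3 defines $A$ and estimates it for general profiles. The sharp bound is proved in Section 4 and the classification in Section 5. Section 6 returns to the control problem, and Section 7 gives numerical examples.

## 2. The non-autonomous SEIRS model and the elimination problem

Let $\mathcal P$ be the set of positive continuous periodic functions on $\mathbb R$, of any period, and let $\langle\cdot\rangle$ denote the mean over a period.

The latent period has a law $H_0$ on $(0,\infty)$, and individuals die at rate $\mu$. An exposed individual survives latency with probability $p=\int e^{-\mu a}\,dH_0(a)$. The latent period of the survivors has law $dH=p^{-1}e^{-\mu a}\,dH_0$, whose mean we denote by $\tau$.

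With incidence $x(t)=\beta(t)\varphi(S(t),N,I(t))$, treatment $\mathbb T$ and vaccination $\mathbb V$, the model is
$$
\begin{cases}
S'=\Lambda-x-\mu S+\eta R-\mathbb V S,\\
E'=x-\mu E-p\int x(t-a)\,dH(a),\\
I'=p\int x(t-a)\,dH(a)-(\mu+\gamma+\mathbb T)I,\\
R'=(\gamma+\mathbb T)I+\mathbb V S-(\mu+\eta)R.
\end{cases}\tag{1}
$$
We assume the following.

- **C1)** $\beta\in\mathcal P$, while $\Lambda,\mu>0$ and $\gamma,\eta\ge0$ are constants. The total population is $N=\Lambda/\mu$.
- **C2)** $\varphi(S,N,I)=If(S,I)$, where $f$ is Lipschitz on $[0,N]^2$ and $0\le f(S,I)\le f(S,0)=S^\alpha$ for some $\alpha\ge1$.
- **C3)** The past incidence $x(t)$, $t<0$, is bounded, continuous and non-negative, and $E(0)=\int_0^\infty x(-a)e^{-\mu a}H_0((a,\infty))\,da$. Moreover, $S(0),I(0)>0$ and $R(0)\ge0$.

Solutions are then global and non-negative, their components add up to $N$, and $I>0$. Condition C2 allows mass action and saturated incidences such as $SI/(1+kI)$. If $H_0$ is exponential with rate $\varepsilon$, the integral term in (1) is $\varepsilon E$, and we recover the system of [13] with seasonal transmission.

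The controls are measurable, with values in $[0,T_{\max}]\times[0,V_{\max}]$. For non-negative weights $\kappa_i$, the *cost of elimination* is
$$
\mathcal C(\beta)=\inf\Big\{\limsup_{t\to\infty}\frac1t\int_0^t\big(\kappa_1I+\kappa_2\mathbb T^2+\kappa_3\mathbb V^2\big)\,ds\ :\ I(t)\to0\Big\},\tag{P}
$$
with $\inf\emptyset=\infty$.

For constant controls $T,V$, put
$$
\delta_T=\mu+\gamma+T,\qquad S_V=\frac{(\mu+\eta)N}{\mu+\eta+V},\qquad g_T(a)=p\int_{(0,a)}e^{-\delta_T(a-\ell)}\,dH(\ell).
$$
Thus $g_T(a)$ is the probability of being infective at time $a$ after infection. With a constant transmission rate $\bar\beta$, the reproduction number and the least cost of bringing it down to one are
$$
\mathcal R_{\rm aut}(\bar\beta;T,V)=\frac{p\bar\beta S_V^\alpha}{\delta_T},\qquad
\mathcal C_{\rm aut}(\bar\beta)=\inf\{\kappa_2T^2+\kappa_3V^2:\mathcal R_{\rm aut}(\bar\beta;T,V)\le1\},
$$
where $(T,V)$ ranges over $[0,T_{\max}]\times[0,V_{\max}]$.

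## 3. The seasonal amplification factor

A *profile* is a bounded, integrable, lower semicontinuous function $g:(0,\infty)\to[0,\infty)$ that is not identically zero. Each $g_T$ is a profile. We write $(g*x)(t)=\int_0^\infty g(a)x(t-a)\,da$.

Let $b\in\mathcal P$ have period $\omega$. Following [3], the reproduction number $\mathcal R=\mathcal R(g,b)$ is the spectral radius of $x\mapsto b\,(g*x)$ on continuous $\omega$-periodic functions. This operator is compact. One of its powers is strongly positive, because $g>0$ on an interval. The Krein–Rutman theorem therefore gives $\omega$-periodic functions $X,Y\in\mathcal P$ with
$$
g*(bX)=\mathcal RX,\qquad \int_s^\infty g(t-s)b(t)Y(t)\,dt=\mathcal RY(s).\tag{2}
$$
Pairing with $Y$ shows that if $x\ge0$ is continuous, $\omega$-periodic and non-zero, then $b\,(g*x)\ge\rho x$ implies $\mathcal R\ge\rho$, and $b\,(g*x)=\rho x$ implies $\mathcal R=\rho$.

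The averaged model has reproduction number $\langle b\rangle\int g$. We define
$$
M(g)=\sup_{b\in\mathcal P}\frac{\mathcal R(g,b)}{\langle b\rangle},\qquad A(g)=\frac{M(g)}{\int_0^\infty g}\ge1 .
$$
The factor $A(g)$ is unchanged if $g$ is multiplied by a constant or time is rescaled. The functions $b\in\mathcal P$ with $\mathcal R(g,b)=1$ are exactly those of the form $x/(g*x)$ with $x\in\mathcal P$. Hence
$$
\frac1{M(g)}=\inf_{x\in\mathcal P}\Big\langle\frac{x}{g*x}\Big\rangle.\tag{3}
$$

**Lemma 3.1 (Bursts of transmission).** *Let $(t_j)_{j\in\mathbb Z}$ be strictly increasing, with $t_{j+k}=t_j+\omega$. Let $(x_j)$ and $(m_j)$ be positive $k$-periodic sequences such that $x_j\le m_j\sum_{i<j}g(t_j-t_i)x_i$ for all $j$. Then $M(g)\ge\omega/(m_1+\dots+m_k)$.*

*Proof.* Fix $\epsilon>0$. Let $\psi\ge0$ be continuous, with integral one and support near $0$. Put $x=\sum x_j\psi(\cdot-t_j)$ and $b=\epsilon+\sum m_j\psi(\cdot-t_j)$. Keeping finitely many terms of each sum in the hypothesis and using lower semicontinuity, we get $b\,(g*x)\ge(1-\epsilon)x$ when the support of $\psi$ is small enough. Thus $\mathcal R(g,b)\ge1-\epsilon$, and we let $\epsilon\to0$. ∎

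Let $K(g)$ be the least area under an exponential majorant of $g$:
$$
K(g)=\inf\{C/\theta:\ \theta>0,\ g(a)\le Ce^{-\theta a}\text{ for all }a>0\}\in(0,\infty].
$$

**Theorem 3.2 (Estimate for a general profile).** *Every profile satisfies*
$$
K(g)/e\le M(g)\le K(g).
$$
*The upper bound is attained by exponential profiles. The lower bound is attained by every profile that vanishes outside an interval $(a_0,2a_0)$.*

*Proof.* If $g(a)=e^{-\theta a}$, then $y=g*x$ satisfies $y'=x-\theta y$, so $\langle x/y\rangle=\theta$. By (3), $M(g)=1/\theta$. Since $M$ is monotone and homogeneous, the upper bound and its equality case follow.

For the lower bound, assume $M=M(g)<\infty$. Take $a_1,\dots,a_k$ with $g(a_j)>0$, and let $\Gamma$ be the geometric mean of the $g(a_j)$. Apply Lemma 3.1 with $t_j-t_{j-1}=a_j$, $m_j=1/\Gamma$ and $x_j=x_{j-1}g(a_j)/\Gamma$. It gives $M\ge\Gamma\,(a_1+\dots+a_k)/k$.

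Consequently, the convex hull of the points $(a,\log g(a))$ with $g(a)>0$ is disjoint from the open convex set $\{(a,y):a>0,\ y>\log(M/a)\}$. A separating line cannot be vertical, so there are $C,\theta$ with
$$
g(a)\le Ce^{-\theta a}\le M/a\qquad(a>0).
$$
The second inequality forces $\theta>0$. At $a=1/\theta$ it gives $C/\theta\le eM$.

Finally, suppose that $g$ vanishes outside $(a_0,2a_0)$, that $g\le Ce^{-\theta a}$ with $\theta>0$, and that $\mathcal R(g,b)=1$. By (2), both marginals of
$$
J(s,t)=b(s)X(s)\,g(t-s)\,b(t)Y(t),\qquad s<t,
$$
equal $\nu=bXY$. The flux $\iint_{s<r<t}J$ is therefore independent of $r$, and we scale $Y$ so that it equals one. If $s\in(r-a_0,r)$ and $J(s,t)>0$, then $t>r$. Hence $\int_{r-a_0}^r\nu\le1$ for every $r$.

Let $(s,t)$ be random, with density proportional to $J$ on $\{0\le t<\omega\}$, and put $\Delta=t-s$. Modulo $\omega$, both $s$ and $t$ have density proportional to $\nu$. Averaging the flux over $r$ gives $\langle\nu\rangle\,\mathbb E\Delta=1$.

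Given $t$, the variable $s$ has density $J(s,t)/\nu(t)$, supported in an interval of length $a_0$. Jensen's inequality gives
$$
0\ge\mathbb E\log\frac{\nu(s)\nu(t)}{J(s,t)}=\mathbb E\log\frac{\nu(s)}{b(s)}-\mathbb E\log g(\Delta),
$$
where we used $\mathbb E\log X(s)=\mathbb E\log X(t)$. By Jensen's inequality again, the first term on the right is at least $\log(\langle\nu\rangle/\langle b\rangle)$. Therefore
$$
1/\langle b\rangle\le C\,(\mathbb E\Delta)\,e^{-\theta\mathbb E\Delta}\le C/(e\theta),
$$
which proves $M(g)\le K(g)/e$. ∎

**Remark 1.** In particular, $A(g)$ is finite exactly when $g$ decays exponentially. For a constant latent period $\tau$ and a constant infectious period $d\le\tau$, that is, for $g=\mathbf 1_{(\tau,\tau+d)}$, we obtain $A(g)=1+\tau/d$.

This formula fails for every $d>\tau$, because Shapiro's inequality is false. By [9], some positive $k$-periodic sequence satisfies $\frac2k\sum_{j=1}^k x_j/(x_{j-1}+x_{j-2})<0.99$. Lemma 3.1, with $t_j=jh$ and $h\uparrow(\tau+d)/2$, then gives $A(g)\ge(1+\tau/d)/0.99$.

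## 4. The sharp bound for SEIRS models

Put $G(a)=H((a,\infty))$. The law $H$, of mean $\tau$, is *new better than used in expectation* (NBUE) if
$$
\int_a^\infty G\le\tau\,G(a)\qquad(a\ge0).
$$
This says that an exposed individual never expects to wait longer than a newly infected one. Constants and laws with a log-concave density are NBUE [5]. Both classes are preserved in passing from $H_0$ to $H$.

**Theorem 4.1 (Sharp bound on seasonal amplification).** *Let $H$ be an NBUE law with mean $\tau$, let $\delta>0$, and let $g(a)=\int_{(0,a)}e^{-\delta(a-\ell)}\,dH(\ell)$. Then*
$$
A(g)\le\frac{\delta\tau}{1-e^{-\delta\tau}}.
$$
*Equality holds for a constant latent period. The bound is also approached by Erlang laws of mean $\tau$ as the number of stages tends to infinity.*

The proof has three parts.

1. We reduce the problem to three differential equations in which $H$ no longer appears.
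2. We construct a Lyapunov function from the intervention operator of impulse control [6], and show that it is the maximum of two simpler functions.
3. We estimate the derivative of each of these wherever it attains the maximum.

*Proof.* Rescale time so that $\tau=1$, and put $c=1-e^{-\delta}<\delta$. Since $\int g=1/\delta$, by (3) it suffices to show that $\langle x/(g*x)\rangle\ge c$ for every $x\in\mathcal P$.

**Step 1: reduction.** Let $G_1(a)=\int_a^\infty G$, and define
$$
I=g*x,\qquad E=G*x,\qquad U=G_1*x,\qquad W=E-U,\qquad r(t)=\int x(t-a)\,dH(a).
$$
We have $U,I,r>0$. The NBUE property gives $W\ge0$, and it will not be used again. The functions $U,W,I$ are periodic and $C^1$, and
$$
U'=x-E,\qquad W'=E-r,\qquad I'=r-\delta I,\qquad E=U+W.\tag{4}
$$

We work on $\Omega=\{U>0,\ W\ge0,\ I>0\}$. The *free flow* is (4) with $x=r=0$. It keeps $E$ constant and reaches $U=0$ after the time $m=U/E\in(0,1]$.

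We shall construct a locally Lipschitz function $\Psi$ on $\Omega$ with two properties.

- **(a)** If $\xi\ge0$ and $0\le j\le W$, then $\Psi(U+\xi,W-j,I+j)\le\Psi(U,W,I)+\xi/(I+j)$.
- **(b)** The upper right derivative of $\Psi$ along the free flow is at most $-c$.

These properties imply the bound. Up to an error $o(h)$, the solution of (4) at time $t+h$ is obtained by following the free flow for a time $h$ and then making the move in (a) with $\xi=hx(t)$ and $j=hr(t)$. This move is allowed for small $h$. That is clear if $W(t)>0$; if $W(t)=0$, then $W'(t)=0$, so $r(t)=E(t)$. Therefore
$$
\frac{d}{dt}\Psi(U,W,I)\le\frac xI-c\qquad\text{a.e.},
$$
and integration over a period gives $\langle x/I\rangle\ge c$.

**Step 2: the Lyapunov function.** Set
$$
\Psi_0(U,W,I)=cm+\log\big(E+e^{-\delta m}I\big),\qquad \rho=\frac{e^{-\delta m}I}{E+e^{-\delta m}I}\in(0,1).
$$
Along the free flow, $m'=-1$ and $e^{-\delta m}I$ is constant, so $\Psi_0'=-c$. Define
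$$
\Psi(U,W,I)=\sup_{\xi\ge0,\ 0\le j\le W}\Big\{\Psi_0(U+\xi,W-j,I+j)-\frac{\xi}{I+j}\Big\}.\tag{5}
$$
Two consecutive moves $(\xi,j)$ and $(\xi',j')$ combine into one, and
$$
\frac{\xi+\xi'}{I+j+j'}\le\frac{\xi}{I+j}+\frac{\xi'}{I+j+j'}.
$$
This proves (a).

Let $\Psi_1$ and $\Psi_2$ be the suprema in (5) restricted to $j=W$ and to $j=0$, respectively. Clearly $\Psi_2\ge\Psi_0$. We claim that
$$
\Psi=\max\{\Psi_1,\Psi_2\}.\tag{6}
$$

First, moves with $\xi=0$ do not increase $\Psi_0$. Indeed, $\delta m\ge1-e^{-\delta m}\ge cm$ for $m\in[0,1]$, and so
$$
E\,(\partial_I-\partial_W)\Psi_0=cm-(1-\rho)(1-e^{-\delta m})-\rho\,\delta m\le0.\tag{7}
$$

Next, put $Z=W+I$ and $u=U/Z$. Describe a move by
$$
v=\frac{W-j}{I+j},\qquad y=\frac{E+\xi-j}{I+j}.
$$
Then $I+j=Z/(1+v)$ and $\xi/(I+j)=y-v-u(1+v)$. The expression in braces in (5) becomes
$$
\log Z-\log(1+v)+c\Big(1-\frac vy\Big)+\log\big(y+e^{-\delta(1-v/y)}\big)-y+v+u(1+v).\tag{8}
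$$
For fixed $y$, this is convex in $v$. The allowed values of $v$ form a compact interval, and each endpoint corresponds to $j=W$, $j=0$ or $\xi=0$. Together with (7), this proves (6).

For $v=0$, the maximum of (8) over $y\ge u$ occurs at $y=\max\{u,c\}$. Hence
$$
\Psi_1=\begin{cases}\Theta:=\log Z+u,&u\le c,\\ \log Z+c+\log(u+1-c),&u\ge c,\end{cases}
$$
and $\Psi_1$ is $C^1$. When $u\ge c$, the maximizing move has $\xi=0$, so $\Psi_1\le\Psi_0\le\Psi_2$.

We also have
$$
\Psi_2=\max_{\sigma\ge0}\{\Psi_0(U+\sigma I,W,I)-\sigma\}.
$$
The maximizers are locally bounded, because $\Psi_0$ grows only logarithmically in $\sigma$. Thus $\Psi_2$ and $\Psi$ are locally Lipschitz.

To prove (b), it now suffices to establish it for $\Psi_2$ everywhere, and for $\Theta$ at the points where $u\le c$ and $\Theta\ge\Psi_0$.

**Step 3: the derivative of $\Psi_2$.** By Danskin's theorem, the right derivative of $\Psi_2$ is the largest of the derivatives obtained by keeping a maximizer $\sigma$ fixed.

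When $(U,W,I)$ follows the free flow, the velocity of $(U+\sigma I,W,I)$ is the free velocity at that point plus $\sigma I(1-\delta,-1,0)$. The corresponding derivative is therefore
$$
-c+\sigma I\big[(\partial_U-\partial_W)\Psi_0-\delta\,\partial_U\Psi_0\big].\tag{9}
$$
With $E,m,\rho$ evaluated at the shifted point,
$$
(\partial_U-\partial_W)\Psi_0=\frac{c-\delta\rho}{E},\qquad \partial_U\Psi_0=\frac{(1-m)(c-\delta\rho)+1-\rho}{E}.
$$

If $\sigma=0$, then (9) equals $-c$. Suppose $\sigma>0$, so that $I\,\partial_U\Psi_0=1$. If $c-\delta\rho<0$, both terms in the bracket are negative. If $c-\delta\rho\ge0$, then
$$
\delta\,\partial_U\Psi_0\ge\frac{\delta(1-\rho)}E\ge\frac{c-\delta\rho}E.
$$
In every case, (9) is at most $-c$.

**Step 4: the derivative of $\Theta$.** Put
$$
w=W/Z,\qquad k=E/Z=u+w,\qquad \ell=\delta I/Z=\delta(1-w).
$$
Along the free flow,
$$
Z'/Z=k-\ell,\qquad u'=-k-u(k-\ell),\qquad k'=-k(k-\ell),\qquad \ell'=-\ell(\delta+k-\ell).
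$$
It follows that $\Theta'=-D$, where $D=uk+(1-u)\ell$, and that
$$
\begin{aligned}
D'&=\ell^2-k^2-\delta\ell(1-u)-2u(k-\ell)^2\\
&=\delta\ell(u-w)-k^2-2u(k-\ell)^2.
\end{aligned}\tag{10}
$$

We first show that
$$
k<1\ \text{ and }\ u\ge w\quad\Longrightarrow\quad D\ge c.\tag{11}
$$
For fixed $k$, the function $D=uk+\delta(1-u)(1-k+u)$ is concave in $u$. It therefore suffices to check $u=k$ and $u=k/2$. The tangent line inequality for the concave function $1-e^{-\delta}$ gives
$$
c\le\delta\zeta+1-\zeta+\zeta\log\zeta\qquad(0<\zeta\le1).
$$

- If $u=k$, take $\zeta=1-k$. Since $\log\zeta\le-k$, we get $c\le\delta\zeta+k^2=D$.
- If $u=k/2$, take $\zeta=(1-u)^2$. Since $\log\zeta\le-2u-u^2$, we get $c\le\delta\zeta+2u^2-u^4\le D$.

This proves (11).

Now consider a point with $u<1$ and $D<c$.

- If $\ell\le k$, then $u'<0$, and the first line of (10) gives $D'<0$.
- If $\ell>k$, then $k\le D<c<1$, so (11) gives $u<w$. Hence $u<1/2$, and the second line of (10) gives $D'<0$.

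Thus the inequalities $u<1$ and $D<c$ persist along the free flow until it reaches $U=0$ at time $m$. At that time, $\Theta$ equals $\log(E+e^{-\delta m}I)=\Psi_0-cm$, written in terms of the starting point. Since $\Theta'>-c$ along the way, the starting point satisfies $\Psi_0>\Theta$.

Consequently, wherever $u\le c$ and $\Theta\ge\Psi_0$, we have $D\ge c$, that is, $\Theta'\le-c$. This completes the proof of (b), and hence of the bound.

**Step 5: sharpness.** Lemma 3.1 with $t_j=jh$ and $x_j=1$ gives $M(g)\ge h\sum_{i\ge1}g(ih)$. For the constant latent period $1$ and $h>1$, the right side is
$$
\frac{he^{-\delta(h-1)}}{1-e^{-\delta h}},
$$
which tends to $1/c$ as $h\downarrow1$. For Erlang laws of mean one, $g(ih)\to e^{-\delta(ih-1)}$ as the number of stages grows. Fatou's lemma then gives the same lower bound in the limit. ∎

## 5. Classification of compartmental structures

We now consider compartmental models whose linearization at the disease-free state is
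$$
z'=\big(b(t)F+Q\big)z,\qquad z\in\mathbb R^n.\tag{12}
$$

A *structure* consists of two sets of directed edges on the infected compartments $1,\dots,n$. The *transitions* join distinct compartments. The *transmissions* form a non-empty set and may include loops. We assume that the union of the two sets is strongly connected.

The *parameters* are a positive rate on each edge and a positive removal rate $d_i$ in each compartment. The entry $F_{li}$ is the rate of the transmission $i\to l$, and $Q_{li}$, for $l\ne i$, is the rate of the transition $i\to l$. Absent edges give zero entries, and $Q_{ii}=-d_i-\sum_{l\ne i}Q_{li}$.

As in [17], the reproduction number $\mathcal R_0[b]$ is the unique $\lambda>0$ for which the monodromy matrix of (12), with $b/\lambda$ in place of $b$, has spectral radius one. Put
$$
A=\sup_{b\in\mathcal P}\ \mathcal R_0[b]\big/\mathcal R_0[\langle b\rangle].
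$$

We call a structure a *chain* if its compartments can be numbered so that:

- the only transmission is $n\to1$;
- every transition $i\to i+1$ is present;
- there is no transition $i\to l$ with $l>i+1$.

Backward transitions are allowed. The chains with $n=1,2,3$ are the SIR, SEIR and SEEIR structures.

For a chain, let $g(a)=F_{1n}(e^{aQ})_{n1}$. The last component of a positive periodic solution of (12), with $b/\mathcal R_0[b]$ in place of $b$, is an eigenfunction as in (2). Hence $\mathcal R_0[b]=\mathcal R(g,b)$ and $A=A(g)$.

We use one result of Yao [18]: *if $f$ is the density of the absorption time of a continuous-time Markov chain with $n$ transient states, then $f(a)/a^{n-1}$ is non-increasing on $(0,\infty)$.* It is needed only for the upper bound in (ii) below.

**Theorem 5.1 (Trichotomy for compartmental structures).**

*(i) For a chain with $n\le3$, we have $A=1$ for all parameters.*

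*(ii) For a chain with $n\ge4$, we have $1<A\le en$ for all parameters.*

*(iii) For every other structure, the supremum of $A$ over the parameters is infinite.*

*Proof.* For a chain, let $\chi(s)=\det(s-Q)$. The cofactor formula shows that the Laplace transform of $g$ is
$$
\hat g(s)=\hat g(0)\,\chi(0)/\chi(s).
$$

**(i)** The SIR and SEIR cases go back to [12]. Let $x\in\mathcal P$, $y=g*x$ and $w=y'/y$. Then $\chi(d/dt)y=\hat g(0)\chi(0)x$ and $\langle w\rangle=0$. Since $y''/y=w'+w^2$ and $y'''/y=w''+3ww'+w^3$,
$$
\hat g(0)\chi(0)\Big\langle\frac xy\Big\rangle=\chi(0)+\begin{cases}0,&n=1,\\ \langle w^2\rangle,&n=2,\\ \langle w^2(w-\operatorname{tr}Q)\rangle,&n=3.\end{cases}
$$
The function $y$ is a multiple of the last component of the positive periodic solution of $z'=Qz+xe_1$. Hence $w\ge Q_{nn}\ge\operatorname{tr}Q$. In all three cases $\langle x/y\rangle\ge1/\hat g(0)$, and (3) gives $A=1$.

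**(ii)** We first find $\xi>0$ with $\operatorname{Re}\chi(i\xi)>\chi(0)$. For $n=4$, any large $\xi$ will do. For $n\ge5$, the argument of $\chi(i\xi)$ increases from $0$ to $n\pi/2$, because all roots of $\chi$ have negative real part. It therefore passes through $2\pi$. At that point $\chi(i\xi)=|\chi(i\xi)|>\chi(0)$, since $|\hat g(i\xi)|<\hat g(0)$.

Put $\zeta=\chi(0)/\chi(i\xi)$, so that $\operatorname{Re}\zeta>|\zeta|^2$. For $x=1+\epsilon\cos\xi t$, an expansion of the kind used in [1] gives
$$
\hat g(0)\Big\langle\frac x{g*x}\Big\rangle=1+\frac{\epsilon^2}2\big(|\zeta|^2-\operatorname{Re}\zeta\big)+O(\epsilon^3).
$$
This is less than one for small $\epsilon$, so $A>1$.

For the upper bound, let $-\theta_0$ be the spectral abscissa of $Q$. For $0\le\theta<\theta_0$, let $m_\theta$ be the mean of the probability density
$$
f_\theta(a)=e^{\theta a}g(a)/\hat g(-\theta).
$$
Conjugate $Q^{\mathsf T}+\theta$ by the diagonal matrix with entries $\int_0^\infty e^{\theta a}(e^{aQ})_{ni}\,da$. This exhibits $f_\theta$ as the density of the absorption time $L$ of a Markov chain on $1,\dots,n$. The chain starts at $1$, moves upwards by single steps, and is absorbed only from $n$.

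The chain visits every state before absorption, so the expected absorption time is largest from state $1$. Hence $m_\theta\le a+\Pr(L>a)\,m_\theta$. Combining this with Yao's theorem, we get
$$
\frac{af_\theta(a)}n\le\Pr(L\le a)\le\frac a{m_\theta}.
$$

The mean $m_\theta=\chi'(-\theta)/\chi(-\theta)$ increases to infinity as $\theta\uparrow\theta_0$. We may therefore choose $\theta$ with $\theta m_\theta=1$. Then
$$
\log\frac{\hat g(-\theta)}{\hat g(0)}=\int_0^\theta m_s\,ds\le1.
$$
Thus $g(a)\le en\,\hat g(0)\,\theta e^{-\theta a}$, and Theorem 3.2 gives $A\le en$.

**(iii)** We claim that the structure has a simple cycle $\Gamma$ of one of two types:

- **(α)** $\Gamma$ contains at least two transmissions;
- **(β)** $\Gamma$ contains a transmission and omits a compartment.

Suppose not. Complete a transmission to a simple cycle. After renumbering, it consists of the transitions $1\to2\to\dots\to n$ and the transmission $n\to1$. A transition $i\to l$ with $l>i+1$ would give type (β). Another transmission $i\to l$ would give type (α) if $l>i$, and type (β) if $l\le i$. So the structure is a chain, a contradiction.

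In case (α), let $j$ be the source of a transmission of $\Gamma$. In case (β), let $j$ be an omitted compartment. In both cases, no transition of $\Gamma$ leaves $j$. For small $\epsilon>0$, give rate $1$ to the edges of $\Gamma$ and rate $\epsilon^2$ to all other edges. Take $d_j=\epsilon$, and $d_i=1$ for $i\ne j$. Then $Q_{ii}\ge-3$ for all $i$, and $Q_{jj}\ge-2\epsilon$.

*The constant rate $b_0=\sqrt\epsilon/2$ is subcritical.* We choose weights $v_i$ as follows. In case (β), all weights are $1$. In case (α), $v_i=1$ on the maximal path of transitions of $\Gamma$ ending at $j$ (possibly $j$ alone), and $v_i=\sqrt\epsilon$ elsewhere. The $i$th entry of $v^{\mathsf T}(b_0F+Q)$ is
$$
-d_iv_i+\sum_{l\ne i}Q_{li}(v_l-v_i)+b_0\sum_lF_{li}v_l .
$$
Transitions of $\Gamma$ join compartments of equal weight and contribute nothing. A transmission of $\Gamma$ contributes at most $d_iv_i/2$; in case (α), this uses that the one leaving $j$ ends at weight $\sqrt\epsilon$. The other edges contribute $O(\epsilon^2)$. Since $d_iv_i\ge\epsilon$, every entry is negative for small $\epsilon$. Hence $\mathcal R_0[b_0]<1$.

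*Some rate of mean $O(\epsilon)$ is supercritical.* The compartment $j$ stores the infection between seasons, a mechanism related to dispersal-induced growth [11]. Let $B=4^n$. The matrix $BF+Q+3$ dominates a cycle of length at most $n$ whose weights have product at least $B$. Thus $BF+Q$ has spectral abscissa at least $1$. By irreducibility, $(e^{t(BF+Q)})_{jj}\ge c_\epsilon e^t$ for large $t$, with $c_\epsilon>0$.

Let $b=B$ for a time $t$ and then $b=0$ for a time $t/(4\epsilon)$, periodically. The $jj$ entry of the monodromy matrix is at least $c_\epsilon e^{t/2}$, which exceeds one for large $t$. Majorize this function by some $\tilde b\in\mathcal P$ with $\langle\tilde b\rangle\le5B\epsilon$. Then $\mathcal R_0[\tilde b]>1$, and therefore
$$
A\ge\frac{b_0}{\langle\tilde b\rangle}\ge\frac1{10B\sqrt\epsilon}.
$$
Letting $\epsilon\to0$ completes the proof. ∎

Case (iii) includes structures with presymptomatic or asymptomatic transmission, with a relapsing compartment, or with several interacting groups.

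## 6. Elimination and its optimal cost

We return to the nonlinear system (1), under conditions C1–C3. Controls *eliminate* the infection if $I(t)\to0$.

**Theorem 6.1 (Elimination under every seasonal pattern).** *Let $\bar\beta>0$, and let $(T,V)$ be constant controls.*

*(a) If $A(g_T)\,\mathcal R_{\rm aut}(\bar\beta;T,V)<1$, then $(T,V)$ eliminates the infection for every $\beta\in\mathcal P$ of mean $\bar\beta$ and all initial data.*

*(b) If $A(g_T)\,\mathcal R_{\rm aut}(\bar\beta;T,V)>1$, then there is $\beta\in\mathcal P$ of mean $\bar\beta$ for which no controls with $\mathbb T\le T$ and $\mathbb V\le V$ eliminate it.*

*In particular, if $H$ is NBUE, the conclusion of (a) holds whenever*
$$
p\,\bar\beta\,S_V^\alpha\,\tau<1-e^{-(\mu+\gamma+T)\tau}.\tag{13}
$$
*For a constant latent period, the reverse strict inequality gives the conclusion of (b).*

*Proof.* We use the identity
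$$
S'=(\mu+\eta)N-(\mu+\eta+\mathbb V)S-x-\eta(E+I).\tag{14}
$$
Put $b=\beta S_V^\alpha$, and let $\mathcal R=\mathcal R(g_T,b)$ and $X$ be as in (2).

(a) The definition of $A$ gives $\mathcal R<1$. Choose $\epsilon>0$ with $(1+\epsilon)\mathcal R<1$. By (14), $\limsup S\le S_V$, so $x\le(1+\epsilon)bI$ for large $t$. Variation of constants gives
$$
I(t)=\int_0^tg_T(t-s)x(s)\,ds+o(1).
$$
Hence the finite number $\lambda=\limsup I/X$ satisfies $\lambda\le(1+\epsilon)\mathcal R\lambda$, and so $\lambda=0$.

(b) Choose $\beta$ of mean $\bar\beta$ with $\mathcal R>1$. Then choose $\epsilon,h>0$ such that
$$
(1-\epsilon)\int_0^hg_T(a)(bX)(t-a)\,da>X(t)\qquad\text{for all }t.
$$
Suppose $I\to0$. Then $x\to0$ and $E\to0$, and (14) gives $\liminf S\ge S_V$. Since $\mathbb T\le T$, there is $t_0>h$ such that
$$
I(t)\ge(1-\epsilon)\int_0^hg_T(a)(bI)(t-a)\,da\qquad(t\ge t_0).
$$
Take $\lambda>0$ with $I>\lambda X$ on $[t_0-h,t_0]$. The last two displays exclude a first later time at which $I=\lambda X$. This contradicts $I\to0$.

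The last assertions follow from Theorem 4.1. ∎

Let $A^*=\sup_{0\le T\le T_{\max}}A(g_T)$, and let $\beta_{\rm geo}=\exp\langle\log\beta\rangle$.

**Theorem 6.2 (Bounds for the optimal cost in problem (P)).** *For every $\beta\in\mathcal P$ and every constant $\beta'>A^*\langle\beta\rangle$,*
$$
\mathcal C_{\rm aut}(\beta_{\rm geo})\le\mathcal C(\beta)\le\mathcal C_{\rm aut}(\beta').
$$
*If the latent period consists of one or two exponential stages in series, then $A^*=1$. If $H$ is NBUE, then*
$$
A^*\le\frac{y}{1-e^{-y}},\qquad y=(\mu+\gamma+T_{\max})\tau.
$$
*For a constant latent period, this factor cannot be lowered: for each $0<A'<y/(1-e^{-y})$, some $\beta\in\mathcal P$ satisfies $\mathcal C_{\rm aut}(A'\langle\beta\rangle)<\infty=\mathcal C(\beta)$.*

*Proof.* The upper bound follows from Theorem 6.1(a). The assertions about $A^*$ follow from Theorems 5.1(i) and 4.1, since $y/(1-e^{-y})$ is increasing. For the last assertion, choose $\bar\beta$ with $\mathcal R_{\rm aut}(A'\bar\beta;T_{\max},V_{\max})=1$ and apply Theorem 6.1(b).

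For the lower bound, we adapt the geometric mean argument of [8]. Take controls for which $I\to0$. Choose $t_k\to\infty$ along which the means of $\mathbb T$ and $\mathbb V$ on $[0,t_k]$ converge, to $T$ and $V$. By convexity, the cost is at least $\kappa_2T^2+\kappa_3V^2$. It remains to show that $\mathcal R_{\rm aut}(\beta_{\rm geo};T,V)\le1$.

Since $x,E,I\to0$, equation (14) keeps $S$ away from zero. Dividing (14) by $S$ shows that the means of $1/S$ tend to $1/S_V$. By Jensen's inequality, the means of $\log S$ have lower limit at least $\log S_V$. Moreover, $x/I=\beta S^\alpha(1+o(1))$.

Fix $a>0$. Because $I\le N$, the integral $\int_a^t\log\big(I(s-a)/I(s)\big)\,ds$ is bounded below as $t\to\infty$. Discarding a bounded initial interval and applying Jensen's inequality, we obtain
$$
\liminf_{k\to\infty}\frac1{t_k}\int_0^{t_k}\frac{x(s-a)}{I(s)}\,ds\ge\beta_{\rm geo}S_V^\alpha.
$$
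Now divide the third equation of (1) by $I$ and average over $[0,t_k]$. Since $\log I(t_k)\le\log N$, Fatou's lemma gives $p\,\beta_{\rm geo}S_V^\alpha\le\delta_T$, as required. ∎

## 7. Numerical examples

The values below are computed from the formulas above.

With a mean latent period of 8 days and a mean infectious period of 5 days, we have $\delta\tau=1.6$. The worst-case factor is $1$ with one or two latent stages. It exceeds $1$ with three or more stages, and it is about $2.005$ for a constant latent period. No NBUE latent period of that mean gives more.

Next, take the parameters of [13] with a constant birth rate and mass-action incidence:
$$
N=1,\quad \bar\beta=0.56,\quad \mu=\gamma=0.05,\quad \eta=0.041,\quad \varepsilon=0.03.
$$
Then $p=3/8$ and $\mathcal R_{\rm aut}(\bar\beta;0,0)=2.1$. We compare their exponential latent period with the constant one that has the same $p$, namely $\tau=20\log(8/3)$. With vaccination alone, Theorem 6.1 gives the critical rate $(\mu+\eta)(2.1A-1)$.

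| Latent period | $A$ | Critical $V$, averaged model | Critical $V$, worst periodic transmission |
|---|---|---|---|
| exponential | $1$ | $0.100$ | $0.100$ |
| constant | $2.283$ | $0.100$ | $0.345$ |

The two models have the same autonomous threshold. The vaccination rates needed to guarantee elimination under every periodic transmission rate of mean $0.56$ differ by a factor of more than three.
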